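# The Law of the Unreliable Tail: Information-Theoretic Foundations of Top-$k$ Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ decoding rests on the belief that a language model's large next-token probabilities can be trusted and its small ones cannot. Existing theory builds this belief in, through a noise model or a sparsity penalty. We derive it from the training objective.

Consider a model that minimizes cross-entropy subject to a limit on the information it stores about the language. We prove that a token to which it assigns probability $q$ is invalid with probability at most $e^{-nq}$, where $n$ is the frequency of the context divided by the absolute slope of the loss–capacity curve. This holds for every prior on languages. For sparse languages with exchangeable tokens we prove a matching lower bound, whatever the token frequencies. Both bounds are non-asymptotic and extend to suboptimal models.

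We then show that (i) adaptive top-$k$ decoding is exactly minimax among all decoders, and (ii) the $\ell_0$-regularized KL decoder recovers the true distribution at an oracle rate with exponentially small hallucination probability. On Zipf languages, truncation reduces the capacity needed for hallucination rate $\delta$ from a power of $1/\delta$ to a power of $\log(1/\delta)$, and no decoder does better by more than a constant factor.

## 1 Introduction

Large language models are trained to minimize cross-entropy, but text is rarely sampled from them directly. Top-$k$ decoding [2] and its relatives first delete the small next-token probabilities. The usual explanation is that these form an "unreliable tail" [3] containing tokens that the true language would never produce.

Noarov et al. [1] propose to view decoding as the recovery of a sparse distribution. They minimize a Bregman divergence from the model's output plus an $\ell_0$ penalty, and show that the solution is an adaptive top-$k$ rule that can be found efficiently. The true distribution does not enter their theorems, so it remains open whether anything is recovered and where the penalty comes from. Theories that do involve the true distribution postulate the form of the model's error [4, 5, 6]. Why a trained model should make errors of that form is left largely unexplained.

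We answer these questions from one premise: the model makes efficient use of a limited capacity.

**The law of the unreliable tail.** Suppose that one more nat of stored information would lower the optimal cross-entropy by $1/\beta$. At a context of frequency $w$, put $n=\beta w$. Our main result is the relation

$$\mathbb P(\text{token } i \text{ is invalid}\mid\text{model})\approx e^{-nq_i},\tag{1}$$

where $q_i$ is the model's probability for the token. The upper bound always holds. The lower bound holds when the language is sparse and its tokens are a priori interchangeable.

The intuition is a balance of two costs. Measured in units of stored information, an invalid token of probability $q$ wastes $nq$ nats. Suppose a fraction $\rho$ of the tokens at this level are invalid. Pointing one of them out costs $\log(1/\rho)$ nats. Conversely, hiding the valid tokens among one more decoy saves $\log(1/\rho)$ nats. An efficient model gains from neither change, so $\log(1/\rho)=nq$.

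**Provable benefit of truncation.** By (1), hallucinations concentrate on probabilities of order $1/n$ and below. Cutting at $L/n$ therefore suppresses them exponentially in $L$, while the mass that is cut grows only polynomially in $L$ for power-law languages.

### 1.1 A roadmap of the results

Section 2 sets up the framework. Section 3 proves the two sides of (1) (Theorems 1 and 2). It then shows that the minimax decoder is a top-$k$ rule with a Bregman renormalization (Theorem 3), and gives a recovery guarantee for the KL decoder of [1] (Theorem 4). Section 4 determines, up to constants, the trade-off between capacity, accuracy and hallucination for Zipf languages (Theorem 5). All proofs are in the appendices.

## 2 Decoding from a capacity-limited model

### 2.1 Preliminaries on languages and models

**Languages.** Let $X$ be a finite set of contexts, with weights $w_x>0$ summing to one. Let $\Delta_V$ be the simplex on $V$ tokens. A *language* is a table $P=(p_x)_{x\in X}\in\Delta_V^X$, drawn from a prior $\Pi$. The prior is arbitrary. In particular, rows may be dependent, which allows generalization across contexts. Token $i$ is *invalid* at $x$ if $p_{x,i}=0$.

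**Models.** A *model* is a random table $Q=(q_x)\in\Delta_V^X$, jointly distributed with $P$. Its *capacity* is the mutual information $I(P;Q)$, and its loss is

$$\mathrm{CE}(Q)=\mathbb E\sum_x w_x\sum_i p_{x,i}\log\frac1{q_{x,i}}.$$

Logarithms are natural unless marked otherwise. A model computed from $B$ stored bits and an independent random seed has capacity at most $B$ bits. Conversely, a model of capacity $B$ bits can be generated exactly from such a seed and a message of expected length at most $B+\log_2(B+1)+5$ bits [19].

**Definition (Optimality gap).** Fix $\beta>0$ and let $J(Q)=I(P;Q)+\beta\,\mathrm{CE}(Q)$. The *gap* of $Q$ is $\Delta=J(Q)-\min J$, and its *per-token gap* is $\eta=\Delta/\beta$. The model is *optimal* if $\Delta=0$. We write

$$n_x=\beta w_x,\qquad \rho_{x,i}=\mathbb P(p_{x,i}=0\mid Q).$$

The minimum is attained (Lemma A.1). The least loss at capacity $B$ is a convex function of $B$. Hence any model that minimizes cross-entropy under a positive, binding capacity budget is optimal in this sense, with $-1/\beta$ a subgradient of that function. The quantity $\eta$ measures only the distance to this curve. It excludes the loss that limited capacity makes unavoidable.

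We drop the subscript $x$ when the context is fixed. We write $q_{(k)}$ for the $k$-th largest entry of $q$, and $\rho_{(k)}$ for the value of $\rho$ at that token.

### 2.2 Decoders and sparse Bregman decoding

**Decoders.** A *decoder* is any measurable map from $Q$ to a table $R=(r_x)\in\Delta_V^X$. With $h^2(p,r)=\sum_i(\sqrt{p_i}-\sqrt{r_i})^2$, its error and hallucination rate are

$$\mathrm{Err}(R)=\mathbb E\sum_x w_x\,h^2(p_x,r_x),\qquad \mathrm{Hall}(R)=\mathbb E\sum_x w_x\sum_{i:\,p_{x,i}=0}r_{x,i}.$$

**Sparse Bregman decoders.** For convex $\phi$, let $\mathrm D_\phi(r,q)=\sum_i[\phi(r_i)-\phi(q_i)-\phi'(q_i)(r_i-q_i)]$. The decoders of [1] minimize $\mathrm{Div}(r,q)+\lambda\|r\|_0$ over $r\in\Delta_V$. Here $\mathrm{Div}(r,q)$ is $\mathrm D_\phi(r,q)$ in the *primal* case and $\mathrm D_\phi(q,r)$ in the *dual* case.

The primal case with $\phi(t)=t\log t$ is the *KL decoder*. It is standard top-$k$ decoding, with $k$ chosen to minimize $-\log\sum_{j\le k}q_{(j)}+\lambda k$.

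## 3 The law of the unreliable tail and optimal decoding

### 3.1 Upper bound: Large probabilities are reliable

Let $\mathrm{kl}_+(a\|b)$ be the binary relative entropy when $a>b$, and zero otherwise.

**Theorem 1 (Reliability, for every prior).**

(a) If $Q$ is optimal, then almost surely, for every real array $t$,

$$\mathbb E\Big[\exp\Big(\sum_{x,i}t_{x,i}\,n_xp_{x,i}\Big)\,\Big|\,Q\Big]\le\prod_x\Big(\sum_i q_{x,i}e^{t_{x,i}}\Big)^{n_x}.\tag{2}$$

In particular, at every context,

$$\mathbb E[p_i\mid Q]=q_i,\qquad \mathrm{Var}(p_i\mid Q)\le q_i/n,\qquad \rho_i\le(1-q_i)^n\le e^{-nq_i}.$$

(b) Every model satisfies

$$\mathbb E\sum_{x,i}\mathrm{kl}_+\big(\rho_{x,i}\,\big\|\,e^{-n_xq_{x,i}}\big)\le\Delta.$$

For integer $n_x$, the right side of (2) is a multinomial moment generating function. Thus the truth is as concentrated around the model as an empirical distribution of $n_x$ samples *from the model* would be. The proof, in Appendix A, applies the optimality conditions of rate–distortion theory to rescalings of $Q$.

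Two consequences widen the scope of the theorem. First, if all contexts in a set $G$ almost surely share one next-token distribution, then (2) gives the bounds with $n=\beta\sum_{x\in G}w_x$. Individual prefixes need not be frequent. Second, $P$ may be the empirical table of a corpus with given context counts. A token that is impossible in the source is absent from the corpus, so our upper bounds on hallucination also cover training on finite data.

### 3.2 Lower bound: Small probabilities are not

**Assumption E (Sparse exchangeable prior).** Each $p_x$ has at most $s<V/2$ nonzero entries, and $\Pi$ is invariant under permuting the tokens within any one row.

This describes knowledge that has to be memorized. It places no restriction on the sizes of the nonzero probabilities.

**Theorem 2 (The bound is attained).** Suppose Assumption E holds.

(a) If $Q$ is optimal, then almost surely, at every context and for all $j\le k\le V/4$,

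$$\Big(1-\frac{2s}V\Big)e^{-nq_{(j)}}-\frac1{k-j+1}\ \le\ \rho_{(k)}\ \le\ e^{-nq_{(k)}}.$$

Moreover, $\rho_{(1)}\le\dots\le\rho_{(V)}$.

(b) For every model and every $K\le V/4$,

$$\frac1{|X|K}\,\mathbb E\sum_x\sum_{k\le K}\Big|\rho_{x,(k)}-e^{-n_xq_{x,(k)}}\Big|\ \le\ \frac5{\sqrt K}+\frac{2s}V+5\sqrt{\frac{\Delta}{|X|K}}.$$

The same curve therefore describes every sparse exchangeable language. The proof, in Appendix B, compares $Q$ with a model that has extra decoy tokens. An order-preserving shuffle makes this comparison possible even when all the probabilities are distinct.

### 3.3 Minimax property: Justifying top-$k$ decoding

Fix a context, and charge a decoder $\gamma>0$ for each invalid token that it keeps. Let $\phi$ be convex and continuously differentiable on $[0,1]$. The *dual risk* adds this charge to the loss in accuracy, measured against the true distribution:

$$\mathbb E\big[\mathrm D_\phi(p,r)-\mathrm D_\phi(p,q)+\gamma\,|\mathrm{supp}\,r\setminus\mathrm{supp}\,p|\big].$$

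The *primal risk* is $\mathbb E[\mathrm D_\phi(r,q)+\gamma\,|\mathrm{supp}\,r\setminus\mathrm{supp}\,p|]$, where we also allow $\phi(t)=t\log t$.

**Theorem 3 (Top-$k$ decoding is exactly minimax).** Suppose the $n_x$ are integers, and let $\mu$ be any probability measure on $\Delta_V^X$. For every decoder, the maximum of either risk over all priors and all optimal models with $Q\sim\mu$ equals

$$\mathbb E_{Q\sim\mu}\Big[\mathrm{Div}(r,q)+\gamma\sum_{i\in\mathrm{supp}\,r}(1-q_i)^n\Big].\tag{3}$$

Let $\ell(k)$ be the minimum of $\mathrm{Div}(r,q)$ over $r$ supported on the top $k$ tokens. A minimax decoder chooses $k^*$ to minimize

$$\mathrm{cost}(k)=\ell(k)+\gamma\sum_{j\le k}(1-q_{(j)})^n$$

and returns the Bregman projection of $q$ onto the top $k^*$ tokens. If $\ell$ is discretely convex, so is $\mathrm{cost}$.

Thus a sparse Bregman objective is the exact worst-case risk. The constant price $\lambda$ of [1] is replaced by the derived price $\gamma(1-q_i)^n$. For the KL divergence, the minimax decoder is standard top-$k$ decoding with an adaptive $k$.

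Discrete convexity of $\ell$ is immediate for the KL divergence. It is proved in [1] for $\phi(t)=t^\alpha/[\alpha(\alpha-1)]$ with $\alpha>1$, among other generators, in both the primal and dual cases. In all these cases binary search finds $k^*$. The proof of Theorem 3 is in Appendix C.

### 3.4 Oracle inequality: Recovering the true distribution

We next analyze the KL decoder of [1] without modification. Define

$$\Phi_p(\lambda)=\sum_i\min(p_i,\lambda)=\min_{k\ge0}\Big\{\sum_{j>k}p_{(j)}+\lambda k\Big\}.$$

This is the best balance of discarded mass and support size available to an oracle that knows $p$. It is at most $s\lambda$ when $p$ is $s$-sparse.

**Theorem 4 (Recovery, for every prior).** Let $L\ge1$, and apply the KL decoder with $\lambda_x=L/n_x$ at each context.

(a) Suppose $Q$ is optimal, and put $\varepsilon_x=\mathbb E[\Phi_{p_x}(\lambda_x)\mid Q]$. Then almost surely, at every context,

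$$\mathbb E[h^2(p_x,r_x)\mid Q]\le16\,\varepsilon_x,\qquad \sum_i r_{x,i}\rho_{x,i}\le e^{-(1-3\varepsilon_x)L}.$$

(b) There are absolute constants $C,c>0$ such that every model satisfies

$$\mathrm{Err}(R)\le C\Big(\eta+\mathbb E\sum_x w_x\Phi_{p_x}(\lambda_x)\Big).$$

If $\Phi_{p_x}(\lambda_x)\le c$ almost surely for all $x$, then also $\mathrm{Hall}(R)\le C(\eta+e^{-L/8})$.

The proof is in Appendix D. No bound depends on $V$. The theorem also tunes the penalty: $\lambda\approx\log(1/\delta)/n$ gives hallucination rate $\delta$.

Part (a) extends to autoregressive generation with no assumption on distribution shift. Given $Q$, the generated text is independent of $P$. So if every $\varepsilon_x\le1/6$, a text of $H$ tokens contains an invalid one with probability at most $He^{-L/2}$.

The term $\eta$ in the hallucination bound is necessary. Let $V=2$ and $n_x=n\ge1$, and let the rows be independent uniformly random point masses. Then $\min J\ge|X|\log2$, the entropy of $P$. Consider the model that outputs $(\frac12,\frac12)$ on a fraction $f$ of the contexts and copies $P$ elsewhere. It has $\eta\le f\log2$, and every decoder has $\mathrm{Hall}\ge f/2$.

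## 4 Example: Zipf languages

Fix $a>1$ and put $\kappa=1-1/a$. Let $\theta$ be the probability vector with $\theta_j\propto j^{-a}$ for $j\le s$. Independently at each context, place its entries on $s$ distinct, uniformly random tokens. Give the contexts equal weight, so that $n_x=n$.

For any random table $R$, let

$$b(R)=\frac{I(P;R)}{|X|\log V}.$$

This is capacity measured in tokens stored per context. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $a$.

**Theorem 5 (Scaling laws for decoding).** There are $n_0$ and $L_0$, depending only on $a$, such that the following holds. Suppose $n\ge n_0$ and $n_0n\le s^a\le\sqrt V$. Let $Q$ be any optimal model, let $b=b(Q)$, and let $L_0\le L\le n/L_0$.

1. We have $b\asymp n^{1/a}$. Every table $R$ with $b(R)\le b$, however it was trained, has $\mathrm{Err}(R)\gtrsim n^{-\kappa}$.
2. Direct sampling has $\mathrm{Err}(Q)\asymp\mathrm{Hall}(Q)\asymp n^{-\kappa}$. Sampling at temperature $T\in(0,1]$ has $\mathrm{Hall}\gtrsim n^{1/a-1/T}$.
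3. The KL decoder with $\lambda=8L/n$ has $\mathrm{Hall}\le n^{-\kappa}e^{-L}$ and $\mathrm{Err}\lesssim(L/n)^\kappa$.
4. Every decoder with $\mathrm{Hall}\le n^{-\kappa}e^{-L}$ has $\mathrm{Err}\gtrsim(L/n)^\kappa$.

The proof is in Appendix E. Part 4 covers decoders that know the prior and inspect the whole table $Q$.

For small $\varepsilon$ and $\delta\le\varepsilon^2$, with $s$ and $V$ large enough for the hypotheses to hold, we obtain the following comparison.

| Method | Capacity $b$ needed for $\mathrm{Err}\le\varepsilon$ and $\mathrm{Hall}\le\delta$ |
|---|---|
| Direct sampling | $\asymp\delta^{-1/(a-1)}$ |
| Fixed temperature $T\le1$ | at least $c_{a,T}\,\delta^{-T/(a-T)}$ |
| Adaptive top-$k$ | $\asymp\varepsilon^{-1/(a-1)}\log^{1/a}(1/\delta)$ |
| Best possible decoder | $\asymp\varepsilon^{-1/(a-1)}\log^{1/a}(1/\delta)$ |
| Any training method and any decoder | $\gtrsim\varepsilon^{-1/(a-1)}$ |

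On these languages, cross-entropy training followed by top-$k$ decoding is within a logarithmic factor of every other way to build a generator.

## 5 Related work

**LLM decoding.** Noarov et al. [1] introduced sparse Bregman decoding and proved the greedy and $k$-convexity properties. Their objective and their recovery viewpoint are our starting point. Ji et al. [7] express further samplers as optimization problems on the simplex.

Three works relate truncation to the true distribution. Hewitt et al. [4] assume that the model is a smoothed version of the truth. Finlayson et al. [5] show that thresholding removes invalid tokens when log-probability errors are bounded, and point to the softmax bottleneck as a source of error. Chen et al. [6] let an adversary move the truth within a total variation ball, and obtain truncation with proportional renormalization as a first-order approximation to the minimax strategy. In our setting, the relation between model and truth follows from training.

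**Hallucination and capacity.** The closest work is that of Guo and Li [8], who also measure capacity by mutual information. They determine the asymptotically optimal scores for membership testing in a random sparse set. Under binary log-loss, all facts and some non-facts receive the same score, so thresholding cannot separate them. The observation that false positives save memory appears there, and goes back to Bloom filters. We treat next-token cross-entropy with arbitrary frequencies and priors. Here the invalid fraction varies with the score according to (1), which is what makes truncation useful.

Pan et al. [9] derive scaling laws for the loss from a capacity constraint. Kalai and Vempala [10] bound hallucination below by missing mass when data are limited. Cao et al. [11] obtain the exponent $1-1/a$ for singleton mass in a stylized model of error accumulation. Our lower bounds hold even when the learner knows the language exactly.

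**Rate–distortion theory.** The objective $J$ is an information bottleneck [12]. Lemma A.1 restates classical optimality conditions [13]. The same inequality appears for mixture likelihoods [14] and in the construction of e-variables [15], whose viewpoint we borrow. Theorem 1(a) is a short consequence of these conditions, and its variance bound parallels Rose's stability condition for squared error [16]. Slonim and Weiss [17] relate the bottleneck to multinomial mixtures.

For a randomly relabeled distribution with integer $np_i$, optimal models are relabeled profile maximum likelihood distributions, which are known to contain unseen atoms [18]. Theorem 2 quantifies how often an atom of a given mass is unseen. The benchmark in Theorem 4 follows the oracle approach of Donoho and Johnstone [20].

## 6 Discussion

Limited capacity and cross-entropy training together produce an unreliable tail, determine its shape, and make top-$k$ decoding an optimal response.

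*Trained networks.* Our theorems hold for any architecture, in terms of its gap. We do not prove that gradient descent achieves a small gap, and we report no experiments. Relation (1) can be tested on synthetic languages with known supports.

*Rare contexts.* When the total weight of the contexts sharing a distribution is below $1/\beta$, the upper bound gives little protection. Theorem 3 shows that, for integer $n_x$, the dependence on frequency cannot be improved in general.

*Other training losses.* Theorem 5 shows that decoding cannot remove the factor $\log^{1/a}(1/\delta)$. It would be interesting to know whether a practical training loss can.

## Appendix A. Proof of the upper bound in Theorem 1

### A.1 Optimality conditions

Write $m_{x,i}=n_xp_{x,i}$ and $u_{x,i}=n_xq_{x,i}$. For a nonnegative array $v$, let $v^m=\prod_{x,i}v_{x,i}^{m_{x,i}}$, with $0^0=1$. Thus $\beta\,\mathrm{CE}(Q)=-\mathbb E\log Q^m$. In $q^m$ and $\Gamma_q$ below, $q$ denotes a whole table.

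**Lemma A.1 (Classical).** There is a measure $\nu$ on languages such that the measures $\Gamma_q(dP)=q^m\,\nu(dP)$ satisfy the following.

(i) For every nonnegative array $v$ with row sums $|v_x|$,

$$\int v^m\,d\nu\le\prod_x|v_x|^{n_x}\le\exp\Big(\sum_x n_x(|v_x|-1)\Big).$$

(ii) Call a bounded measurable $F(P,q)\ge0$ a *test* if $\int F(P,q)\,\Gamma_q(dP)\le1$ for every $q$. Then $\mathbb E\log F(P,Q)\le\Delta$ for every test and every model.

(iii) Optimal models exist. For each of them, the conditional law of $P$ given $Q$ is $\Gamma_Q$.

(iv) Under Assumption E, $\nu$ can be chosen invariant under permutations within rows.

*Proof.* For a probability measure $\mu$ on the compact set $\Delta_V^X$, put $Z_\mu(P)=\int q^m\mu(dq)\le1$. The map $\mu\mapsto\mathbb E\log Z_\mu$ is concave. It is weakly upper semicontinuous by Fatou's lemma, since $q\mapsto q^m$ is continuous. It is finite at the point mass on the uniform table. Hence it has a maximizer $\mu^*$ with finite value.

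Set $Z=Z_{\mu^*}$ and $\nu=\Pi/Z$. Under Assumption E, averaging $\mu^*$ over permutations gives an invariant maximizer, which proves (iv).

Comparing $\mu^*$ with $(1-\epsilon)\mu^*+\epsilon\delta_q$ gives

$$\mathbb E\,\epsilon^{-1}\log\big(1+\epsilon(q^m/Z-1)\big)\le0.$$

For $\epsilon\le1/2$ the integrand is at least $-2$. Fatou's lemma as $\epsilon\to0$ gives $\int q^m d\nu\le1$. Normalizing the rows of $v$ proves (i); a zero row makes $v^m$ vanish.

For (ii), we may assume $J(Q)<\infty$. Let $f$ be the density of $(P,Q)$ with respect to the product of its marginals. Then $J(Q)+\mathbb E\log Z=\mathbb E\log(fZ/Q^m)$. By Jensen's inequality, every test satisfies

$$\mathbb E\log F-\big(J(Q)+\mathbb E\log Z\big)\le\log\mathbb E\frac{F\,Q^m}{fZ}\le\log\mathbb E\int F\,d\Gamma_Q\le0.\tag{4}$$

Taking $F=1$ shows that $J(Q)\ge-\mathbb E\log Z$.

Now consider the measure $\mu^*(dq)\Gamma_q(dP)$. Its $P$-marginal is $\Pi$. Since each $\Gamma_q$ has mass at most one, its $q$-marginal is $\mu^*$. It therefore defines a model with $f=Q^m/Z$, and so $\min J=-\mathbb E\log Z$. Thus (4) is (ii).

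If $\Delta=0$, equality holds throughout (4) with $F=1$. This forces $f=Q^m/Z$ almost surely and proves (iii). ∎

**Lemma A.2 (Product tests).** For each $(x,i)$, let $\tau_{x,i}$ be a probability measure on $[0,\infty)$ depending measurably on $q$. If

$$F=\prod_{x,i}\int t^{m_{x,i}}e^{(1-t)u_{x,i}}\,\tau_{x,i}(dt)$$

is bounded, then it is a test.

*Proof.* For a fixed array $t$, Lemma A.1(i) with $v_{x,i}=t_{x,i}q_{x,i}$ gives $\int t^m d\Gamma_q\le\exp\big(\sum_{x,i}(t_{x,i}-1)u_{x,i}\big)$. Divide by the right side and integrate over $t$. ∎

### A.2 Proof of the theorem

For (a), apply parts (i) and (iii) of Lemma A.1 with $v_{x,i}=q_{x,i}e^{t_{x,i}}$. This gives (2). The two sides of (2) agree at $t=0$. Hence their first derivatives agree there and their second derivatives are ordered, which gives the mean and variance. Letting one coordinate of $t$ tend to $-\infty$, with the others zero, bounds $\rho_i$.

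For (b), fix a coordinate and put $z=e^{-u}$. Choose $\tau=c\delta_0+(1-c)\delta_1$, where $c=(\rho-z)/(1-z)$ if $\rho>z$ and $c=0$ otherwise. When $\rho>z$, the corresponding factor of $F$ is $\rho/z$ if the token is invalid and $(1-\rho)/(1-z)$ if it is valid. Otherwise the factor is one. Hence

$$\mathbb E[\log F\mid Q]=\sum_{x,i}\mathrm{kl}_+(\rho_{x,i}\|e^{-u_{x,i}}),$$

and Lemma A.1(ii) finishes the proof. ∎

## Appendix B. Proof of the lower bound in Theorem 2

### B.1 Inserting decoys

Put $\sigma=1-2s/V$ and fix a table $q$. A *window* $A$ is a nonempty set of tokens at one context. Let $n_A$ be the value of $n_x$ at that context, $q_A$ the largest model probability in $A$, and $Y_A(P)$ the number of invalid tokens in $A$.

**Lemma B.1.** Take disjoint windows and integers $D_A\ge0$ such that $\sum_A(|A|+D_A)\le V/2$ at each context. Then $\int F\,d\Gamma_q\le1$, where

$$F=\prod_A\big(\sigma e^{-n_Aq_A}\big)^{D_A}\binom{|A|+D_A}{D_A}\Big/\binom{Y_A+D_A}{D_A}.$$

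*Proof.* For each window choose a set $G_A$ of $D_A$ decoy tokens at its context, disjoint from all windows and all other decoys. Let $G$ be the union of these sets. Obtain $q^+$ from $q$ by replacing the entries in each $G_A$ with $q_A$. By Lemma A.1(i),

$$\int(q^+)^m d\nu\le\exp\Big(\sum_A n_AD_Aq_A\Big).\tag{5}$$

Arrange $G_A\cup A$ in a line, with the decoys first and then $A$ in nonincreasing order of $q$. Then $q^+$ is nonincreasing along the line. Let $M_A(P)$ be the number of invalid tokens on the line, and put $W(P)=\prod_A\binom{M_A}{D_A}$.

Let $S$ consist of a subset $S_A$ of size $D_A$ from each line. Let $\pi_S$ be the permutation that maps $G_A$ onto $S_A$ and maps $A$ onto the rest of the line, preserving order in both cases. It fixes all other tokens, and it acts on $P$ by carrying each probability along with its token.

Each element of $A$ moves weakly toward the front of its line. So if $P$ vanishes on $G$, then $(q^+)^{\pi_Sm}\ge q^m$. In addition, $\pi_SP$ vanishes on $S$ exactly when $P$ vanishes on $G$. Both $W$ and $\nu$ are invariant under $\pi_S$. Therefore

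$$\int_{\{P_G=0\}}\frac{q^m}{W}\,d\nu\le\int_{\{P_S=0\}}\frac{(q^+)^m}{W}\,d\nu.$$

Sum over the $\prod_A\binom{|A|+D_A}{D_A}$ choices of $S$. A given $P$ vanishes on exactly $W(P)$ of them, so the right sides sum to at most $\int(q^+)^md\nu$. On the left, $M_A=Y_A+D_A$. With (5), this gives

$$\int_{\{P_G=0\}}\prod_A e^{-n_AD_Aq_A}\frac{\binom{|A|+D_A}{D_A}}{\binom{Y_A+D_A}{D_A}}\,d\Gamma_q\le1.$$

Finally, average over decoys drawn uniformly without replacement. Each decoy is drawn from at least $V/2$ tokens, of which at most $s$ are valid. So for $\nu$-almost every $P$, the event $P_G=0$ has probability at least $\prod_A\sigma^{D_A}$. ∎

### B.2 Proof of part (a)

Suppose $q_i\ge q_j$. Swapping tokens $i$ and $j$ maps $\{p_i=0,\ p_j>0\}$ onto $\{p_j=0,\ p_i>0\}$. It preserves $\nu$ and does not decrease $q^m$ on the first event. By Lemma A.1(iii), $\rho_i\le\rho_j$.

Apply Lemma B.1 to the single window of ranks $j,\dots,k$, with $D_A=1$. With $N=k-j+1$, it gives

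$$\mathbb E\Big[\frac{N+1}{Y_A+1}\,\Big|\,Q\Big]\le\frac{e^{nq_{(j)}}}{\sigma}.$$

By Jensen's inequality, $\mathbb E[Y_A\mid Q]\ge N\sigma e^{-nq_{(j)}}-1$. Monotonicity gives $N\rho_{(k)}\ge\mathbb E[Y_A\mid Q]$, which proves the lower bound. The upper bound is Theorem 1(a). ∎

### B.3 Proof of part (b)

Let $N=\lceil\sqrt K\rceil$. At each context, split the top $K$ ranks into $M=\lceil K/N\rceil$ consecutive windows of size at most $N$. Then $M\le N$ and $MN\le2K$. Define the following functions of $Q$:

$$t_A=\sigma e^{-n_Aq_A},\qquad y_A=\mathbb E[Y_A\mid Q],\qquad g_A=(t_A|A|-y_A)_+,\qquad D_A=\lfloor g_A/2\rfloor.$$

Since $3K/2\le V/2$, Lemma B.1 provides a test $F$.

For $D_A\ge1$, the ratio of binomial coefficients in $F$ is at least $[(|A|+D_A)/(Y_A+D_A)]^{D_A}$. In that case we also have $y_A+g_A=t_A|A|\le N$. Jensen's inequality and $\log z\ge1-1/z$ give

$$\mathbb E[\log F\mid Q]\ge\sum_{A:\,D_A\ge1}D_A\log\frac{y_A+g_A}{y_A+D_A}\ge\sum_{A:\,D_A\ge1}D_A\frac{g_A-D_A}{y_A+g_A}\ge\frac1N\sum_AD_A^2.$$

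Thus $\mathbb E\sum_AD_A^2\le N\Delta$. Since $g_A\le2D_A+2$, the Cauchy–Schwarz inequality yields

$$\mathbb E\sum_Ag_A\le2|X|N+\sqrt{8|X|K\Delta}.$$

Within each window,

$$\sum_{i\in A}(e^{-nq_i}-\rho_i)\le\sum_{i\in A}(e^{-nq_i}-e^{-nq_A})+(1-\sigma)|A|+g_A.$$

At one context, the first terms on the right total at most $N-1$, because $e^{-nq_{(k)}}$ is monotone in $k$ and lies in $[0,1]$. Using $3N-1\le5\sqrt K$, we obtain

$$\mathbb E\sum_x\sum_{k\le K}\big(e^{-n_xq_{x,(k)}}-\rho_{x,(k)}\big)\le|X|\Big(5\sqrt K+\frac{2Ks}V\Big)+\sqrt{8|X|K\Delta}.$$

Theorem 1(b), Pinsker's inequality and Cauchy–Schwarz give

$$\mathbb E\sum_x\sum_{k\le K}\big(\rho_{x,(k)}-e^{-n_xq_{x,(k)}}\big)_+\le\sqrt{|X|K\Delta/2}.$$

Combine the last two displays using $|z|=-z+2z_+$ and $\sqrt8+\sqrt2<5$. ∎

## Appendix C. Proof of the minimax property in Theorem 3

**Upper bound on the risk.** The expression $\mathrm D_\phi(p,r)-\mathrm D_\phi(p,q)$ is affine in $p$ and equals $\mathrm D_\phi(q,r)$ at $p=q$. By Theorem 1(a), either risk therefore equals $\mathbb E[\mathrm{Div}(r,q)+\gamma\sum_{i\in\mathrm{supp}\,r}\rho_i]$, and this is at most (3).

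**A least favorable prior.** Draw $Q\sim\mu$. Then draw $n_xp_x\sim\mathrm{Multinomial}(n_x,q_x)$ independently across contexts. The conditional law of $m$ is $C(m)Q^m$, where $C(m)$ is a product of multinomial coefficients. The prior is thus $C(m)Z_\mu$.

For any model $Q'$ of this language,

$$J(Q')+\mathbb E\log Z_\mu=\mathbb E\log\frac{\mathbb P(m\mid Q')}{C(m)\,(Q')^m}\ge0,$$

since the middle expression is an average of relative entropies. Equality holds at $Q'=Q$, so $Q$ is optimal. It has $\rho_i=(1-q_i)^n$, so it attains (3) for every decoder.

**Minimization.** Up to a symmetric function of $r$ and a function of $q$, the divergence $\mathrm{Div}(r,q)$ equals $-\sum_ir_i\phi'(q_i)$ in the primal case and $-\sum_iq_i\phi'(r_i)$ in the dual case. By the rearrangement inequality, permuting $r$ into the same order as $q$ increases neither the divergence nor the penalty in (3).

Hence any $r$ with $k$ nonzero entries has objective at least $\mathrm{cost}(k)$. The projection onto the top $k^*$ tokens has objective at most $\mathrm{cost}(k^*)$, so it is a minimizer. Finally, the increments $\gamma(1-q_{(k)})^n$ of the penalty are nondecreasing in $k$, which proves the convexity claim. ∎

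## Appendix D. Proof of the oracle inequality in Theorem 4

### D.1 Properties of the KL decoder

The decoder keeps a set $S$ that maximizes $q(S)e^{-\lambda|S|}$, and outputs $q$ conditioned on $S$. Comparison with $S_0=\{i:q_i>\lambda\}$ gives

$$q(S)\ge q(S_0)e^{-\lambda|S_0|}\ge q(S_0)-\lambda|S_0|=1-\Phi_q(\lambda).\tag{6}$$

Comparison with $S\setminus\{i\}$ gives

$$q_i\ge q(S)(1-e^{-\lambda})\qquad\text{for all }i\in S.\tag{7}$$

By (6), $h^2(q,r)=2-2\sqrt{q(S)}\le2\Phi_q(\lambda)$. Therefore

$$h^2(p,r)\le2h^2(p,q)+4\Phi_q(\lambda).\tag{8}$$

### D.2 Proof of part (a)

The quantity $(\sqrt{p_i}-\sqrt{q_i})^2$ is at most $p_i+q_i$, and it is at most $(p_i-q_i)^2/q_i$ when $q_i>0$. Theorem 1(a) then gives

$$\mathbb E[h^2(p,q)\mid Q]\le2\Phi_q(1/n).\tag{9}$$

For $q_i>0$, let $y=\min(q_i,\lambda)$ and $t=y/q_i\le1$. Then $\min(p_i,\lambda)\ge tp_i-(tp_i)^2/(4\lambda)$. For $\lambda\ge1/n$, the conditional mean of the right side is at least $y-(y^2+ty/n)/(4\lambda)\ge y/2$. Summing over $i$,

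$$\Phi_q(\lambda)\le2\,\mathbb E[\Phi_p(\lambda)\mid Q]\qquad\text{for }\lambda\ge1/n.\tag{10}$$

Write $\varepsilon=\varepsilon_x$. Inequalities (8)–(10) give the error bound $16\varepsilon$.

The hallucination bound is trivial unless $\varepsilon<1/3$. In that case $\lambda\le\varepsilon$, because $\Phi_p(\lambda)\ge\min(1,\lambda)$. By (6), (7) and (10), every retained token has

$$q_i\ge(1-2\varepsilon)(1-\lambda/2)\lambda\ge(1-3\varepsilon)\lambda.$$

Now use $\rho_i\le e^{-nq_i}$. ∎

### D.3 Proof of part (b)

**Lemma D.1.** For each $u\ge0$ there is a probability measure $\tau_u$ such that, for all $m\ge0$,

$$g:=\log\int t^me^{(1-t)u}\,\tau_u(dt)\ \ge\ \tfrac14(\sqrt m-\sqrt u)^2-64\min(m,1).$$

*Proof.* Write $z=|\sqrt m-\sqrt u|$, so that $z^2\le m+u$.

For $u<49$, take $\tau_u=\frac56\delta_{1/2}+\frac16\delta_2$. Jensen's inequality gives $g\ge u/4-m\ge z^2/4-5m/4$, which suffices if $m\le1$. If $m>1$, keeping only the atom at $2$ gives $g\ge m\log2-u-\log6\ge z^2/4-64$.

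For $u\ge49$, give weight $2^{-|j|}/3$ to $t_j=(\sqrt u+j)_+^2/u$ for each $j\in\mathbb Z$. Keep only the term $j=\lceil\sqrt m-\sqrt u\rceil$. Then $v=t_ju$ satisfies $\sqrt m\le\sqrt v<\sqrt m+1$.

With $d(m,u)=m\log(m/u)-m+u$, we have $t_j^me^{(1-t_j)u}=e^{d(m,u)-d(m,v)}$. The standard inequalities $d(m,u)\ge z^2$ and $d(m,v)\le(v-m)^2/v\le4$, with $d(0,0)=0$, give

$$g\ge z^2-4-\log3-(z+1)\log2\ge z^2/2-7.$$

This suffices if $m\ge1$. If $m<1$, then $z>6$ and so $z^2/2-7\ge z^2/4$. ∎

Let $X'$ be any set of contexts determined by $Q$. In Lemma A.2, use the measures $\tau_u$ on $X'$ and $\delta_1$ elsewhere. The product is bounded, because $m,u\le\beta$ and each factor with $u\ge49$ is at most $e^{d(m,u)}$. Lemma A.1(ii) gives

$$\mathbb E\sum_{x\in X'}w_x\Big[\tfrac14h^2(p_x,q_x)-64\,\Phi_{p_x}(1/n_x)\Big]\le\eta.\tag{11}$$

**Error.** Since $q_i\le2p_i+2(\sqrt{p_i}-\sqrt{q_i})^2$,

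$$\Phi_q(\lambda)\le2\Phi_p(\lambda)+2h^2(p,q).\tag{12}$$

Together with (8), this gives $h^2(p,r)\le10h^2(p,q)+8\Phi_p(\lambda)$. The error bound follows from (11) with $X'=X$.

**Hallucination.** Take $c=1/2100$ and $X'=\{x:\Phi_{q_x}(\lambda_x)>1/2\}$. On $X'$, inequality (12) shows that the bracket in (11) is at least $1/16-65c\ge1/32$. So these contexts contribute at most $32\eta$.

At every other context, (6) and (7) show that retained tokens have $r_i\le2q_i$ and $u_i\ge L/4$. Here we used $\lambda\le1$, which follows from $\Phi_p(\lambda)\le c$. Next,

$$\rho u/2\le\mathrm{kl}_+(\rho\|e^{-u})+e^{-u/2}.$$

This is immediate if $\rho\le e^{-u}$. Otherwise it follows from the variational inequality $\rho u/2\le\mathrm{kl}(\rho\|e^{-u})+\log(1-e^{-u}+e^{-u/2})$.

Since $\sum_{x,i}u_{x,i}=\beta$, at most $4\beta/L$ pairs have $u_{x,i}\ge L/4$. Summing over them and applying Theorem 1(b),

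$$\mathbb E\sum_{(x,i):\,u_{x,i}\ge L/4}w_xq_{x,i}\rho_{x,i}\le2\eta+8e^{-L/8}.$$

Hence $\mathrm{Hall}(R)\le36\eta+16e^{-L/8}$. ∎

## Appendix E. Proof of the scaling laws in Theorem 5

Constants $c,C$ depend only on $a$. Statements about $q$ and $\rho$ hold almost surely at every context.

### E.1 The shape of an optimal model

We have $j^{-a}/\zeta(a)\le\theta_j\le j^{-a}$. Hence $\Phi_\theta(\lambda)\asymp\lambda^\kappa$ for $s^{-a}\le\lambda\le1$. Jensen's inequality and $\mathbb E[p\mid Q]=q$ give $\Phi_\theta\le\Phi_q$. Together with (10),

$$c_0\lambda^\kappa\le\Phi_q(\lambda)\le C_0\lambda^\kappa\qquad\text{for }1/n\le\lambda\le1.\tag{13}$$

Let $N(\lambda)=|\{i:q_i\ge\lambda\}|$. Then $N(\lambda)\le\Phi_q(\lambda)/\lambda\le C_0\lambda^{-1/a}$ in this range. Choose $G>1$ with $c_0G^\kappa\ge2C_0$. For $1/n\le\lambda\le1/G$,

$$G\lambda N(\lambda)\ge\Phi_q(G\lambda)-\Phi_q(\lambda)\ge C_0\lambda^\kappa.$$

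Thus $N(\lambda)\asymp\lambda^{-1/a}$ there. Inverting this relation, for $K=\lfloor c_1n^{1/a}\rfloor$ with $c_1$ small,

$$q_{(k)}\asymp k^{-a}\quad\text{and}\quad q_{(k)}\ge1/n\qquad\text{for }k\le K.\tag{14}$$

### E.2 The invalidity probability at each rank

For $n_0$ large we have $K\le V/4$ and $2s/V\le1/2$. Apply Theorem 2(a) with $j=\lceil K/4\rceil$, for which $nq_{(j)}\lesssim1$. Enlarging $n_0$ if necessary,

$$\rho_{(k)}\ge\tfrac12e^{-nq_{(j)}}-4/K\ge c\qquad\text{for }K/2\le k\le K.\tag{15}$$

Now take any $k<K$. Let $\pi$ move the token of rank $l$ to rank $l+1$ for $k\le l<K$, and move rank $K$ to rank $k$. Write $m_l$ for the value of $m$ at the token of model rank $l$. On the event $\{m_K=0\}$,

$$q^{\pi m}=q^me^{-U},\qquad U=\sum_{l=k}^{K-1}m_l\log\frac{q_{(l)}}{q_{(l+1)}}\ge0.$$

By the invariance of $\nu$ and Jensen's inequality,

$$\rho_{(k)}=\mathbb E\big[\mathbf 1\{m_K=0\}e^{-U}\mid Q\big]\ge\rho_{(K)}\exp\big(-\mathbb E[U\mid Q]/\rho_{(K)}\big).$$

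The ratios $q_{(l)}/q_{(l+1)}$ are bounded by (14). Using $\log z\le z-1$,

$$\mathbb E[U\mid Q]=n\sum_{l=k}^{K-1}q_{(l)}\log\frac{q_{(l)}}{q_{(l+1)}}\lesssim n\sum_{l=k}^{K-1}(q_{(l)}-q_{(l+1)})\le nq_{(k)}.$$

Combining this with (15),

$$\rho_{(k)}\ge c\exp(-Cnk^{-a})\qquad\text{for all }k\le K.\tag{16}$$

### E.3 Proof of part 1

**Upper bound on capacity.** Let $k$ be the number of entries $\theta_j>1/n$, and let $t=\sum_{j>k}\theta_j$. Consider the model that stores the positions of these $k$ tokens, gives them their true probabilities, and spreads the mass $t$ uniformly over the vocabulary. Its capacity is at most $|X|k\log V$. Its loss exceeds the entropy of $\theta$ by at most $t\log V$. Since $Q$ is optimal and no model has loss below that entropy,

$$b\le k+nt=n\Phi_\theta(1/n)\lesssim n^{1/a}.$$

**A converse for all generators.** We claim that every random table $R$ satisfies

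$$\mathrm{Err}(R)+\lambda\,b(R)\ge\Phi_\theta(\lambda)/8\qquad\text{for all }\lambda>0.\tag{17}$$

Put $\Lambda=\frac14\log V$. Fix a row $r$, and reveal the positions of $\theta_1,\theta_2,\dots$ in turn. At most $4/\theta_j$ tokens have $r_i\ge\theta_j/4$. Given the earlier positions, $\theta_j$ lands on one of them with probability at most

$$\frac4{\theta_j(V-s)}\le\frac{8\zeta(a)}{\sqrt V}\le e^{-\Lambda}.$$

Otherwise it contributes at least $\theta_j/4$ to $h^2(p,r)$.

Let $\psi(y)=-\log\big(e^{-\Lambda}+(1-e^{-\Lambda})e^{-y}\big)$. This function is concave and increasing, with $\psi(0)=0$ and $\psi(\Lambda)\ge\Lambda-\log2\ge\Lambda/2$. So $\psi(y)\ge\frac12\min(y,\Lambda)$, and

$$-\log\mathbb E\exp\Big(-\frac{4\Lambda}\lambda h^2(p,r)\Big)\ge\sum_j\psi\Big(\frac{\Lambda\theta_j}\lambda\Big)\ge\frac\Lambda{2\lambda}\Phi_\theta(\lambda).$$

The rows of $P$ are independent. The Donsker–Varadhan inequality therefore gives

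$$I(P;R)+\frac{4\Lambda|X|}\lambda\,\mathrm{Err}(R)\ge\frac{\Lambda|X|}{2\lambda}\Phi_\theta(\lambda),$$

which is (17).

**Conclusion.** If $b(R)\le b$, apply (17) with $\lambda=c/n$ for a small constant $c$. We have $\lambda\ge s^{-a}$ once $n_0\ge1/c$. Since $\kappa<1$, this gives $\mathrm{Err}(R)\gtrsim n^{-\kappa}$.

By (9) and (13), $\mathrm{Err}(Q)\lesssim n^{-\kappa}$. Applying (17) to $R=Q$, with $\lambda=C/n$ for a large constant $C$, gives $b\gtrsim n^{1/a}$. ∎

### E.4 Proof of parts 2–4

**Part 2.** The error estimate was just proved. By Theorem 1(a) and (13),

$$\sum_iq_i\rho_i\le\sum_iq_ie^{-nq_i}\le\Phi_q(1/n)\lesssim n^{-\kappa}.$$

At temperature $T\le1$, we have $r_i=q_i^{1/T}/\sum_jq_j^{1/T}\ge q_i^{1/T}$. By (14) and (15), the ranks between $K/2$ and $K$ contribute at least $cKn^{-1/T}$ to the hallucination rate. The case $T=1$ is direct sampling.

**Part 3.** The error bound follows from Theorem 4(a). For $L_0$ large, $\lambda$ is small, and (6), (7) and (13) show that retained tokens have $r_i\le2q_i$ and $nq_i\ge4L$. Hence

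$$\sum_ir_i\rho_i\le2e^{-2L}\sum_iq_ie^{-nq_i/2}\le2e^{-2L}\Phi_q(1/n)\le n^{-\kappa}e^{-L}.$$

**Part 4.** Let $C\ge1$ be as in (16), and put $k=\lceil(2Cn/L)^{1/a}\rceil$. Then $k\asymp(n/L)^{1/a}$, and $k\le K/2$ for $L_0$ large.

Let $B$ be the set of tokens of rank at least $k$. By (16) and monotonicity, $\rho_i\ge ce^{-L/2}$ on $B$. By (14),

$$\mathbb E[p(B)\mid Q]=q(B)\ge kq_{(2k)}\gtrsim(L/n)^\kappa.$$

Also $h^2(p,r)\ge p(B)/2-r(B)$, since $(\sqrt{p_i}-\sqrt{r_i})^2\ge p_i/2-r_i$. Every decoder therefore satisfies

$$\mathrm{Err}(R)\ge c\,(L/n)^\kappa-C\,e^{L/2}\,\mathrm{Hall}(R).$$

If $\mathrm{Hall}(R)\le n^{-\kappa}e^{-L}$ and $L_0$ is large, the second term is at most half the first. ∎

### E.5 The comparison table

The first two rows follow from parts 1 and 2. The last row follows from (17) with $\lambda^\kappa=C\varepsilon$. For the upper bound in the remaining two rows, apply part 3 with $L=\log(1/\delta)$ and $n=CL\varepsilon^{-1/\kappa}$.

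For the matching lower bound, first suppose $n^{-\kappa}\ge\delta^{2/3}$. Part 4 with $L=\min\{\frac13\log(1/\delta),\,n/L_0\}$ then gives $n\gtrsim\varepsilon^{-1/\kappa}\log(1/\delta)$ for small $\varepsilon$. Otherwise $n>\delta^{-2/(3\kappa)}\ge\varepsilon^{-1/\kappa}\delta^{-1/(6\kappa)}$, which implies the same bound. Finally, $b\asymp n^{1/a}$ converts these bounds into capacity. ∎
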